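# A SHORT PROOF OF SERTEL'S CONTINUITY THEOREMS FOR OPTIMIZATION ON A COMPACT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let a continuous utility function with totally ordered values be maximized on a compact space, given a continuous incentive function and a parameter from a second compact space. Sertel's main theorem says that the set of maximizers is upper semi-continuous in utility, incentive and parameter together, when incentives take values in a locally compact space and function spaces carry compact-open topologies. We derive it from the tube lemma and an elementary property of total orders. The same argument gives his companion theorem, in which the utility is fixed and incentives take values in any space. His Hausdorff assumption on the parameter space is not needed.

**Notation:** For spaces $S$ and $T$, we write $T^S$ for the continuous maps from $S$ to $T$, and $(B,W)$ for those which carry $B$ into $W$. The non-empty closed subsets of $T$ form $\mathcal C(T)$, and those lying in $W$ form $\langle W\rangle$. A bar denotes closure.

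We fix a non-empty totally ordered set $R$ with a topology containing the order topology. The same set with exactly the order topology is called $R_0$. Compact spaces need not be Hausdorff. A space is *locally compact* if each point has at least one compact neighborhood.¹

**Aim:** Let $X=X_1\times X_2$ be a non-empty compact space and $Y$ a non-empty space. For $u\in R^{X\times Y}$, $g\in Y^X$ and $x=(x_1,x_2)\in X$, put

$$F(u,g,x)=u(x,g(x)),$$

$$\alpha'(u,g,x_2)=\{x_1\in X_1\mid F(u,g,x_1,x_2)\ge F(u,g,z,x_2)\text{ for all }z\in X_1\},$$

and let $\alpha(u,g)=\alpha'(u,g,\cdot)$. We prove that $\alpha'$ and $\alpha$ are continuous when $u$ is held fixed (Theorem I), and continuous in all their arguments when $Y$ is locally compact (Theorem II). The theorems are numbered as in [Sertel, 1972].

**Motivation:** The original proof passes through continuity of the optimal value, compactness of a graph, a covering of the parameter space by neighborhoods adapted to the maximizers, and both directions of the exponential law.

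A natural shortcut is to compose two evaluation maps and quote a maximum theorem. This does not give the full statement, since the evaluation $Y^X\times X\to Y$ can be discontinuous under Sertel's hypotheses.² The proof below covers the full statement and quotes neither a maximum theorem nor an exponential law.

**Interpretation:** An agent learns $x_2$, chooses $x_1$, receives the reward $g(x_1,x_2)$, and ranks the outcome by $u$. Thus $F$ is the utility actually obtained. Once $F$ is known to be continuous, a choice that is beaten by some $z$ is still beaten by the same $z$ after the choice and the data are slightly perturbed. A compact set of non-optimal choices therefore stays non-optimal, and this is upper semi-continuity.

**Method/Procedure:** Proposition 1 shows that $F$ is continuous into $R_0$. Its idea is to let the two occurrences of $x$ in $u(x,g(x))$ vary independently. One subbasic condition on $g$ and one on $u$ then suffice. Proposition 2 passes from $F$ to its maximizers by the argument just described. Both theorems follow by substitution.

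**Topological Refresher:** The *compact-open* topology of $T^S$ is generated by the sets $(B,W)$ with $B$ compact and $W$ open. The *upper semi-finite* topology of $\mathcal C(T)$ is generated by the sets $\langle W\rangle$ with $W$ open. We use these topologies throughout, so continuity into $\mathcal C(T)$ means upper semi-continuity. Two standard facts are needed.

**(T)** (Tube lemma.) *If $E\subset S\times T$ is open and $C\subset T$ is compact, then $\{s\mid \{s\}\times C\subset E\}$ is open.*

To see this, cover $\{s\}\times C$ by finitely many open boxes in $E$ whose first factors contain $s$, and intersect those factors.

**(O)** *The relation $<$ is open in $R_0\times R_0$, and $R_0$ is regular: every neighborhood of a point contains a closed neighborhood of it.*

Given $r<s$, take $D=(-\infty,t)$ and $U=(t,+\infty)$ if some $t$ lies strictly between them. Otherwise take $D=(-\infty,s)$ and $U=(r,+\infty)$. Then $D\times U$ is a neighborhood of the pair $(r,s)$ on which $<$ holds. Also, $R_0\setminus U$ is a closed neighborhood of $r$ inside $(-\infty,s)$, and $R_0\setminus D$ is one of $s$ inside $(r,+\infty)$. Regularity follows because the open rays form a subbase.

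---

**Proposition 1:** Let $X$ be compact, and regard $F$ as a map into $R_0$. Then

(1) $F(u,\cdot,\cdot)$ is continuous on $Y^X\times X$ for every $u\in R^{X\times Y}$; and

(2) if $Y$ is locally compact, $F$ is continuous on $R^{X\times Y}\times Y^X\times X$.

**Proof:** Fix $(u,g,x)$ and an open set $O\subset R_0$ containing $u(x,g(x))$. Note that $u$ is also continuous into $R_0$. By (O), there are open sets $O_0,O_1\subset R_0$ with

$$u(x,g(x))\in O_0,\qquad \bar O_0\subset O_1,\qquad \bar O_1\subset O.$$

The map $(a,b)\mapsto u(a,g(b))$ is continuous on $X\times X$, so it sends $A\times A$ into $O_0$ for some open $A\ni x$. It therefore sends $\bar A\times\bar A$ into $\bar O_0\subset O_1$. In other words,

$$g(\bar A)\subset V,\qquad\text{where}\quad V=\{y\in Y\mid u(\bar A\times\{y\})\subset O_1\}.$$

The set $\bar A$ is compact, being closed in $X$, so $V$ is open by (T).

(*ad* (1)): The set $(\bar A,V)\times A$ is a neighborhood of $(g,x)$, and $F(u,\cdot,\cdot)$ sends it into $u(\bar A\times V)\subset O$.

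(*ad* (2)): Since $g(X)$ is compact, it lies in the interior of a compact set $K$, namely a finite union of compact neighborhoods. Put $L=K\cap\bar V$, which is closed in $K$ and hence compact. We have

$$g(\bar A)\subset V\cap\operatorname{int}K\subset\operatorname{int}L,\qquad u(\bar A\times L)\subset u(\bar A\times\bar V)\subset\bar O_1\subset O.$$

As $O$ is also open in $R$, the set $(\bar A\times L,\,O)\times(\bar A,\,\operatorname{int}L)\times A$ is a neighborhood of $(u,g,x)$. Any $(u',g',x')$ in it has $(x',g'(x'))\in\bar A\times L$, and so $F(u',g',x')\in O$. #

**Proposition 2:** Let $P$ and $X_2$ be any spaces, let $X_1$ be non-empty and compact, and let $f\colon P\times X_1\times X_2\to R_0$ be continuous. Let $\beta'(p,x_2)$ be the set of maximizers of $f(p,\cdot,x_2)$, and put $\beta(p)=\beta'(p,\cdot)$. Then

(1) $\beta'$ maps $P\times X_2$ continuously into $\mathcal C(X_1)$; and

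(2) $\beta$ maps $P$ continuously into $\mathcal C(X_1)^{X_2}$.

**Proof:** (*ad* (1)): For $s=(p,x_2)$, write $f_s=f(p,\cdot,x_2)$. The sets $\{x_1\mid f_s(x_1)\ge f_s(z)\}$, for $z\in X_1$, form a chain of non-empty closed subsets of the compact space $X_1$. Their intersection $\beta'(s)$ is thus non-empty and closed.

By (O), the set of non-optimal pairs,

$$E=\bigcup_{z\in X_1}\{(s,x_1)\mid f_s(x_1)<f_s(z)\},$$

is open. For open $W\subset X_1$,

$$\beta'(s)\in\langle W\rangle\iff\{s\}\times(X_1\setminus W)\subset E.$$

Since $X_1\setminus W$ is compact, (T) shows that these $s$ form an open set.

(*ad* (2)): Each $\beta(p)$ is continuous by (1). For compact $B\subset X_2$ and open $\mathcal W\subset\mathcal C(X_1)$,

$$\beta(p)\in(B,\mathcal W)\iff\{p\}\times B\subset(\beta')^{-1}(\mathcal W).$$

By (1) and (T), these $p$ form an open set. #

**FUNDAMENTAL CONTINUITY THEOREM I:**³ Let $X=X_1\times X_2$ be non-empty and compact, let $Y$ be any non-empty space, and fix $u\in R^{X\times Y}$. Then

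$$\alpha'(u,\cdot,\cdot)\colon Y^X\times X_2\to\mathcal C(X_1),\qquad \alpha(u,\cdot)\colon Y^X\to\mathcal C(X_1)^{X_2}$$

are well defined and continuous.

**Proof:** The factor $X_1$ is non-empty and compact, being a projection of $X$. By Proposition 1(1), Proposition 2 applies with $P=Y^X$ and $f=F(u,\cdot,\cdot)$. #

**FUNDAMENTAL CONTINUITY THEOREM II:** Let $X=X_1\times X_2$ be non-empty and compact, and let $Y$ be non-empty and locally compact. Then

$$\alpha'\colon R^{X\times Y}\times Y^X\times X_2\to\mathcal C(X_1),\qquad \alpha\colon R^{X\times Y}\times Y^X\to\mathcal C(X_1)^{X_2}$$

are well defined and continuous.

**Proof:** By Proposition 1(2), Proposition 2 applies with $P=R^{X\times Y}\times Y^X$ and $f=F$. #

---

**Historical Note:** Both theorems, with $X_2$ Hausdorff, are due to [Sertel, 1972]. The plan of treating substitution separately from maximization is also his, and the two cases in (O) occur in the proof of his Proposition 2.

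Our Proposition 2 is classical and is proved here for completeness. Part (1) is an ordinal form of the maximum theorem of [Berge, 1963] for a fixed feasible region. Arguing from the openness of strict preference, without an optimal value function, is the approach of [Walker, 1979]. See also [Tian and Zhou, 1995] and [Cotrina, 2022, §3]. Part (2) is the usual argument for passing to an associated map into a function space, which goes back to [Fox, 1945].

Proposition 1 adapts the usual proof that evaluation is continuous. Using a regular range to make up for a non-Hausdorff domain is a familiar device; compare the setting of [Fox and Morales, 1973]. The contribution of this note is to apply that device to $u(a,g(b))$, with values in $R_0$. This makes the short classical argument available under all of Sertel's hypotheses, including the cases where evaluation is discontinuous.

## FOOTNOTES

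1. This is the weakest of the customary definitions, so Theorem II holds under the others as well.

2. The following example is not used in the proofs. Let $X_2$ be a point, and let $X=X_1$ be the one-point compactification of the rationals $\mathbb Q$. Let $Y=\{0,1\}$, with open sets $\emptyset$, $\{1\}$ and $Y$. Then $Y$ is locally compact, and $Y^X$ consists of the indicators of open subsets of $X$.

   Let $g$ be the indicator of $\mathbb Q$. Every neighborhood of $(g,0)$ contains a set $(B,\{1\})\times N$, where $B\subset\mathbb Q$ is compact and $N$ is an open interval of $\mathbb Q$ about $0$. No compact subset of $\mathbb Q$ contains such an interval, so we may pick $q\in N\setminus B$. The indicator of $\mathbb Q\setminus\{q\}$ lies in $(B,\{1\})$ and vanishes at $q$, whereas $g(0)=1$. Hence evaluation is discontinuous at $(g,0)$.

   Taking $Z=Y$ and $u(x,y)=y$ shows that Lemma 2(1) of [Sertel, 1972], which allows an arbitrary range $Z$, fails if every compact space is counted as locally compact. As proved above, his theorems remain true under that convention.

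3. This statement includes the Corollary to Theorem I in [Sertel, 1972].
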